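# The Optimal Round Complexity of Federated Learning with Adjustable Learning Rates over Bandwidth-Limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless server can schedule only some of its devices in each round, and the devices hold different data. The FLARE framework of Xiao, Zhang, Ni and Wang handles heterogeneity by adjusting learning rates and the schedule, without correction terms. This paper determines what such adjustments can achieve for smooth non-convex losses. With a fixed number of devices and exact gradients, the optimal number of rounds for reaching gradient norm $\epsilon$ is $\tilde\Theta(\epsilon^{-3})$ with one local step, and $\tilde\Theta(\epsilon^{-5/2})$ with any larger fixed number of local steps. The upper bound uses negative learning rates and assumes no smoothness beyond Lipschitz gradients. The lower bound holds even if the schedule and the learning rates are chosen with full knowledge of the losses. For general local solvers with $\tau$ gradient evaluations, we prove the lower bound $\tilde\Omega(\epsilon^{-2-1/\tau})$, and match it when $\tau\le2$ or when all but one device fit in a round. Adjusting learning rates therefore cannot attain the $O(\epsilon^{-2})$ complexity of methods that store gradients.

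## I. Introduction

In wireless federated learning (WFL), a base station (BS) broadcasts a model, the scheduled devices run local stochastic gradient descent (SGD), and the BS aggregates their updates [2]. Limited bandwidth keeps some devices out of every round. When the data are heterogeneous, each round then pulls the model away from the stationary points of the global loss.

Stored gradients can remove this effect, at the cost of model-sized memory. Xiao *et al.* [1] proposed FLARE, which adjusts only the learning rates and the schedule, and argued that it converges comparably to variance reduction. Their proposal raises a basic question: how fast can training be under the best possible learning rates and schedule?

The analysis of a particular rule does not answer it. In other problems, long steps [14] and negative steps [15] change convergence qualitatively. A BS may also adapt its choices to everything it observes.

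### A. Related Work

FedNova [3] normalizes unequal local updates, and FedProx [4] regularizes them. Scaffold [5] and MIFA [6] store gradient information across rounds. Arbitrary participation was analyzed in [7].

Without stored information, the standard non-convex guarantee for cyclic, shuffled or balanced orders is $O(\epsilon^{-3})$ rounds [8]–[10]. The lower bounds in [11], [12] concern convex problems and constant learning rates. Lower bounds for non-convex reshuffling, partial participation and server learning rates are listed as open in [13].

Training with different devices in turn is a form of operator splitting. Shaw and Whalley [18] used this view to reduce the bias of momentum methods. Negative steps give splittings of high order [16], [17], through Taylor expansions that require higher derivatives. Forward–backward splitting [19] has exact fixed points for two operators. Ryu [20] ruled out an exact resolvent splitting of three operators that uses each resolvent once and has no additional state. We consider approximate methods of any length, and assume only Lipschitz gradients.

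Our converse uses the chain function of Carmon *et al.* [21] and a smooth device for locating its last nonzero coordinate, in the spirit of [22]. It also uses the identity for quadratic invariants of Runge–Kutta methods [23] and Kergin interpolation [24].

### B. Contribution and Organization

The main contributions are as follows.

- We construct a periodic FLARE policy with two local steps whose heterogeneity term is $O(\eta^4)$ in the learning rate $\eta$, instead of the usual $O(\eta^2)$. It needs $O(\epsilon^{-5/2})$ rounds, also under any imposed schedule with bounded absences.
- We prove that no FLARE policy does better, up to a logarithmic factor. A single instance defeats all schedules and all learning rates of either sign. The largest permitted learning rate enters only through its logarithm.
- We extend the converse to general local solvers with $\tau$ steps. When all but one device fit in a round, the exact exponent is $2+1/\tau$.

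Section II presents the system model. Section III designs and analyzes the policies. Section IV gives the converse, and Section V concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector, and $\otimes$ is the tensor product. $\|\psi\|_{C^\tau}$ is the supremum of the operator norms of the derivatives of $\psi$ of orders $0,\dots,\tau$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on the parameters $K,\tau,\Lambda$ defined below. A tilde hides logarithmic factors.

## II. System Model

### A. Federated Learning Model

The BS and $K$ devices minimize $F=\frac1K\sum_{i=1}^Kf_i$ over $\mathbb R^d$, starting from $w_1=0$. The bandwidth and the deadline allow at most $M<K$ uploads per round.

In round $r$, the BS selects a set $\mathcal M_r$ of $M_r\le M$ devices. Device $i$ sets $y_1=w_r$ and performs $\tau_{r,i}\le\tau$ steps $y_{j+1}=y_j-\eta_{r,i}g_{r,i}^j$, where $g_{r,i}^j$ is a stochastic gradient of $f_i$ at $y_j$. The BS then sets
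$$w_{r+1}=w_r-\frac{\eta_{{\rm g},r}}{M_r}\sum_{i\in\mathcal M_r}\eta_{r,i}\sum_{j=1}^{\tau_{r,i}}g_{r,i}^j.\tag{1}$$

A *FLARE policy* is any way of choosing $\mathcal M_r$, $\tau_{r,i}$, $\eta_{r,i}\in\mathbb R$ and $\eta_{{\rm g},r}\ge1/3$. The rule in [1] takes $\eta_{r,i}\propto1/\tau_{r,i}$. Replacing $1/3$ by a smaller positive constant changes only the constants in our results.

### B. General Local Solvers

More generally, each selected device may use
$$y_j=w_r-\theta_{r,i}\sum_{l<j}a_{jl}g_{r,i}^l,\qquad w_{r+1}=w_r-\sum_{i\in\mathcal M_r}\theta_{r,i}\sum_{j=1}^{\tau_{r,i}}b_jg_{r,i}^j,\tag{2}$$
where $\sum_jb_j=1$ and $|a_{jl}|,|b_j|\le\Lambda$. We call $\theta_{r,i}\in\mathbb R$ the *effective learning rate*. The coefficients $a_{jl},b_j$ describe the local solver and may change with $r$ and $i$.

A *memoryless policy* is any way of choosing these quantities. We take $\Lambda\ge3K$. Then (1) is the special case
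$$\theta_{r,i}=\frac{\eta_{{\rm g},r}\eta_{r,i}\tau_{r,i}}{M_r},\qquad b_j=\frac1{\tau_{r,i}},\qquad a_{jl}=\frac{M_r}{\eta_{{\rm g},r}\tau_{r,i}}.$$
The form (2) also covers proximal, extragradient and locally restarted momentum solvers.

For both classes we require $|\theta_{r,i}|\le\Gamma/L$. Here $L$ is the smoothness constant below, and $\Gamma\ge1$ is arbitrary.

### C. Problem Formulation

We use the assumptions of [1], together with $F(0)-\inf F\le\Delta$.

**Assumption 1.** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** For some $G\ge0$ and $H\ge1$, $\|\nabla f_i(w)\|^2\le G^2+H^2\|\nabla F(w)\|^2$ for all $i$ and $w$.

The problem is to minimize the number of rounds needed to obtain a model $w$ with $\mathbb E\|\nabla F(w)\|^2\le\epsilon^2$.

## III. Design of Learning Rates and Scheduling

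### A. Overview

A *block* is a fixed finite sequence of rounds whose effective learning rates are fixed multiples of a base rate $\eta>0$, and add up to $\eta/K$ for each device. Our policies repeat one block. Its quality is measured by how far it moves a model that is already stationary.

**Definition 1.** Replace the gradients by arbitrary $L$-Lipschitz vector fields $v_i$. A block has *order* $p$ if, whenever $\eta L\le1$ and $\sum_iv_i(x)=0$, it maps $x$ to a point $x^+$ with
$$\|x^+-x\|\le C\eta(\eta L)^p\max_i\|v_i(x)\|.\tag{3}$$

Under Assumption 2, the Hessians at nearby points can be unrelated, so Taylor coefficients cannot be cancelled. We arrange instead that every unwanted gradient is evaluated again at almost the same point, with the opposite weight.

### B. Approximation Error Analysis

**Theorem 1.** *The following blocks exist.*

*(a) A FLARE block of order 1, with one device and one local step per round.*

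*(b) A FLARE block of order 2, with one device and at most two local steps per round. If two devices per round are allowed, $O(K^2)$ rounds suffice.*

*(c) If $M=K-1$, a memoryless block of order $\tau$ with two rounds. Only one device takes more than one local step.*

*Proof:* See Appendix A. ∎

### C. Convergence Analysis

**Lemma 1.** *Under Assumptions 1–3, a block of order $p$ with $\eta\le c/(LH)$, started at any $x$, satisfies*
$$\mathbb EF(x^+)\le F(x)-\frac\eta4\|\nabla F(x)\|^2+C\eta\left[\eta L\sigma^2+(\eta L)^{2p}G^2\right].\tag{4}$$

*Proof:* See Appendix B. ∎

**Theorem 2.** *Let $\epsilon^2\le L\Delta$. Repeat a block of order $p$, and output the initial model $w$ of a uniformly chosen repetition. For a suitable $\eta$, we have $\mathbb E\|\nabla F(w)\|^2\le\epsilon^2$ after*
$$R\le C\,\frac{L\Delta}{\epsilon^2}\left[H+\frac{\sigma^2}{\epsilon^2}+\Big(\frac G\epsilon\Big)^{1/p}\right]\tag{5}$$
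*rounds.*

*Proof:* Summing (4) over $n$ repetitions gives
$$\mathbb E\|\nabla F(w)\|^2\le\frac{4\Delta}{\eta n}+C\eta L\sigma^2+C(\eta L)^{2p}G^2.$$
Take $\eta L=c\min\{1/H,\ \epsilon^2/\sigma^2,\ (\epsilon/G)^{1/p}\}$ and $n=\lceil12\Delta/(\eta\epsilon^2)\rceil$. ∎

**Remark 1:** Suppose that the channel dictates the schedule, and each device appears at least once in every $D$ consecutive rounds. The BS can execute the next round of a single-device block whenever the required device appears. It gives the other devices zero learning rates and multiplies $\eta_{{\rm g},r}$ by $M_r$. Then (5) holds for $p\le2$ with an additional factor $D$.

## IV. Limits of Learning-Rate Adjustment

### A. Lower Bound

**Theorem 3.** *Let $1\le M<K$ and $H\ge2$. Set $p=\min\{\tau,2\}$ for FLARE policies and $p=\tau$ for memoryless policies. Write $\ell=\ln(\Gamma G/\epsilon)$, and suppose that $G\ge3\epsilon$ and $L\Delta\ge C\ell\epsilon^2$.*

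*There are a finite dimension $d$ and losses satisfying the conditions of Section II-C, with exact gradients, such that the following holds for every policy in the class. If*
$$R\le\frac c{\ell^{3/2}}\,\frac{L\Delta}{\epsilon^2}\Big(\frac G\epsilon\Big)^{1/p},\tag{6}$$
*then $\|\nabla F(w)\|>\epsilon$ for every $w$ in the span of the gradients computed in the first $R$ rounds.*

*Proof:* See Appendix D. ∎

The theorem holds for every sequence of decisions. It therefore covers randomized policies, adaptive learning rates, data-aware scheduling, and averaging of the iterates for the output. Together with Theorems 1 and 2, it gives the optimal exponents.

**Corollary 1.** *Let $\sigma=0$, $G>0$ and $H\ge2$. Let $\epsilon\to0$ with $\Gamma$ at most polynomial in $1/\epsilon$ and the other parameters fixed. The optimal worst-case number of rounds is as follows.*

| Policy class | Condition | Rounds |
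|---|---|---|
| FLARE | $\tau=1$, any $M<K$ | $\tilde\Theta(\epsilon^{-3})$ |
| FLARE | $\tau\ge2$, any $M<K$ | $\tilde\Theta(\epsilon^{-5/2})$ |
| Memoryless | $\tau\le2$ or $M=K-1$ | $\tilde\Theta(\epsilon^{-2-1/\tau})$ |

**Remark 2:** With one additional model-sized buffer, the BS can freeze the model for $\lceil K/M\rceil$ rounds and accumulate $\nabla F$. This takes $O(L\Delta/\epsilon^2)$ rounds in total. Theorem 3 thus gives a polynomial separation between memoryless policies and policies with one buffer.

**Remark 3:** It is enough that $M+1$ devices are limited to $\tau$ steps. Apply Theorem 3 to these devices and give the others zero losses. Then (6) holds for $H\ge2K/(M+1)$, however powerful the other devices are.

### B. Construction of the Heterogeneous Losses

The main ingredient is a family of functions $\mathcal G_1,\dots,\mathcal G_K$ with zero sum, which we call a *meter*. The gradient flow of each $\mathcal G_i$ conserves the same quadratic function $P$. A round increases $P$ by roughly the square of its learning rate, whatever the sign of that rate. Large steps therefore cannot be undone quickly.

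For $z$ in a Euclidean space, define
$$\phi(z)=e^{-\|z\|^2/2}\big(z^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad\langle\phi(z),\phi(z')\rangle=e^{-\|z-z'\|^2/2}.$$
Differentiating this kernel shows that every derivative of $\phi$ is bounded independently of the dimension.

Fix a smooth radial cutoff $\beta:\ \cdot\mapsto[0,1]$ that equals 1 on the unit ball and 0 outside the ball of radius 2. The meter has an amplitude $\gamma>0$, a time scale $\lambda\ge1$, and a size $N\ge1/\delta$, where $\delta<1/2$ is a small constant. Put
$$\omega=\lambda/N,\qquad\gamma_k=\gamma N^{1-k},\qquad\chi(X)=X\beta(X/N),\qquad q_i=e_i-\mathbf 1/K.$$

The meter's variables are vectors $X^1,\dots,X^p$ and a scalar $Z$. Define
$$\pi_i^1=q_i,\qquad\pi_i^k=q_i\otimes\hat\phi_k(X^{k-1})\quad(k\ge2),$$
and let $X^k$ lie in the same space as $\pi_i^k$. Here $\hat\phi_k$ keeps finitely many components of $\phi$, enough that $\|\hat\phi_k-\phi\|_{C^\tau}\le\delta$ on the ball of radius $N$. This is possible by compactness.

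The corresponding model coordinates are $\omega\gamma_kX^k$ and $\omega\gamma_pZ$, and
$$\mathcal G_i=\omega\sum_{k=1}^p\gamma_k^2\,t_k\,\langle\chi(X^k),\pi_i^k\rangle,\qquad t_k=1\ \ (k<p),\quad t_p=1+\frac{\chi(Z)}N.\tag{7}$$
The $k$-th term has size $O(\lambda\gamma_k^2)$, and each derivative in the model coordinates contributes a factor $O(1/(\lambda\gamma_k))$. Hence
$$\textstyle\sum_i\mathcal G_i=0,\qquad\|\nabla\mathcal G_i\|\le C\gamma,\qquad\|\nabla^2\mathcal G_i\|\le C/\lambda.\tag{8}$$

A gradient step on $\mathcal G_i$ with rate $\theta$ changes $(X,Z)$ by $-(\theta/\omega)v_i$, where $\|v_i\|\le C$ everywhere. On the ball of radius $2\delta N$,
$$v_i^k=\pi_i^k+\frac{t_{k+1}}{N^2}(D\pi_i^{k+1})^{\!\top}X^{k+1}\ \ (k<p),\qquad v_i^p=\Big(1+\frac ZN\Big)\pi_i^p,\qquad v_i^Z=\frac{\langle X^p,\pi_i^p\rangle}N.\tag{9}$$
On this ball, $\langle\nabla P,v_i\rangle=0$ for every $i$, where
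$$P=\|X^p\|^2-Z^2-2NZ.$$
Let $\mathcal B$ be the ball of radius $\delta N$ in the variables $(X,Z)$.

**Lemma 2.** *Let $p$ be as in Theorem 3 and let $\delta$ be small enough. Consider a round from $x$ to $x^+$ on the losses $\mathcal G_i$, with all its points in $\mathcal B$. Put $h=\max_i|\theta_{r,i}|/\omega$. Then*
$$P(x^+)-P(x)\ge ch^2-Ch,$$
*and every local point $y_j$ satisfies $|P(y_j)-P(x)|\le Ch^2$.*

*Proof:* See Appendix C. ∎

We combine meters of logarithmically many time scales with a global loss that forces the policy to return near their origin about $L\Delta/\epsilon^2$ times. Lemma 2 limits how often this can happen.

## V. Conclusion

We determined the optimal dependence on accuracy for FLARE under partial participation. A second local step, used with signed learning rates, lowers the exponent from $3$ to $5/2$. Further steps of plain local SGD do not lower it. General local solvers can do better, but none reaches the exponent $2$ with a bounded number of steps.

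Some questions remain. For general solvers with $\tau\ge3$ and $M\le K-2$, we have shown only that the exponent lies between $2+1/\tau$ and $5/2$. We have not optimized the dependence on $K$, which is large for the single-device block. The converse uses a dimension that grows as $\epsilon\to0$ and a fixed bound $\Lambda$. Finally, the gain in (5) matters mainly for full or large batches, since the noise term dominates otherwise.

## Appendix A: Proof of Theorem 1

Let $\sum_iv_i(x)=0$ and $V=\max_i\|v_i(x)\|$. By induction, every point visited in a block is within $C\eta V$ of $x$. Thus every value of $v_i$ that the block uses equals
$$v_i(x)+O(\eta LV).\tag{10}$$

*Part (a).* Let the devices take one step each, with rate $\eta/K$. Then (10) gives (3) with $p=1$.

*Part (c).* This is a forward–backward step with a truncated backward part. In the first round, devices $1,\dots,K-1$ take one step with effective rate $\eta/K$. The result is $z=x+\frac\eta Kv_K(x)$.

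In the second round, device $K$ sets $y_1=z$ and $y_{j+1}=z-\frac\eta Kv_K(y_j)$, and the BS takes $x^+=y_{\tau+1}$. This has the form (2). Since $\|y_1-x\|\le\eta V$ and $\|y_{j+1}-x\|\le\eta L\|y_j-x\|$, the order is $\tau$.

*Part (b).* Let $\vartheta=\eta/(Kn_0)$, with an integer $n_0\ge1$ fixed below. We describe the block by a walk on the lattice $\mathbb Z^K/\mathbb Z\mathbf 1$. The lattice point $s$ represents
$$E(s)=x-\vartheta\sum_is_iv_i(x),$$
which is well defined because $\sum_iv_i(x)=0$. We use two kinds of rounds.

- One step of device $i$ with effective rate $\pm\vartheta$ moves $s$ to $s\pm e_i$. It places weight $\pm1$ on $s$.
- The round $(\alpha,\kappa)$ consists of two steps of device $i$, with local rate $\alpha\vartheta$ and global rate $\kappa/\alpha$. It moves $s$ to $s+2\kappa e_i$. It places weight $\kappa$ on each of $s$ and $s+\alpha e_i$.

Let $\mu_i(s)$ be the total weight that device $i$ places on $s$. By (10), a query represented by $s$ is made at $E(s)+O(\eta^2LV)$. Using the Lipschitz condition once more,
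$$x^+=x-\vartheta\sum_i\sum_s\mu_i(s)\,v_i(E(s))+O(\eta^3L^2V).$$
It therefore suffices to obtain $\mu_i=n_0\delta_0$ for all $i$, where $\delta_s$ is the unit mass at $s$.

*Step 1: Moving weight along a line.* Call a set $s+\mathbb Ze_i$ an $i$-line. The round $(\alpha,\alpha/2)$ and the return round $(-\alpha,-\alpha/2)$ place opposite weights. Device $i$ can thus visit any point of its current $i$-line and return without changing $\mu_i$.

From $s-2e_i$, the round $(2\pm1,1)$ followed by $(-2,-1)$ returns to its starting point and adds $\delta_{s\pm e_i}-\delta_s$ to $\mu_i$. Hence integer weights can be moved freely along any visited $i$-line. The global rates used are $1$, $1/2$ and $1/3$.

It remains to find a closed walk of one-step rounds in which each device $i$ has total weight $n_0$ on the $i$-line through $0$, and zero on all other $i$-lines.

*Step 2: One device per round.* Let $Y_1,\dots,Y_K$ be commuting variables, $u_i=Y_i-1$ and $\Pi=\prod_iY_i$. Modulo $u_1^2,\dots,u_K^2$, we have $\Pi=\exp(\sum_iu_i)$ and $(\Pi-1)^{K+1}=0$. Taking logarithms,
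$$K!\sum_iu_i=\sum_{k=1}^K(-1)^{k+1}\frac{K!}k(\Pi-1)^k.$$
This identity holds over the integers, because the quotient ring is torsion-free. So there are integer polynomials $Q_i$ with
$$\sum_i(K!-Q_iu_i)\,u_i\equiv0\pmod{\Pi-1}.\tag{11}$$

Read the coefficient of $Y^s$ in $K!-Q_iu_i$ as a flow on the edge from $s$ to $s+e_i$. Equation (11) says that this flow is conserved at every lattice point. The coefficients of $Q_iu_i$ sum to zero along each $i$-line, so the line totals are as required, with $n_0=K!$.

Decompose the flow into cycles, and join each cycle to $0$ by a path traversed in both directions. This gives the walk.

*Step 3: Two devices per round.* Let $s_j=e_1+\dots+e_j$. For $j=1,\dots,K$, start at $s_{j-1}$. For each $i>j$, make the three moves $e_i+e_j$, $-e_i$, $-e_j$, where the first uses both devices. Then make the move $e_j$.

In each triple, the weights of device $j$ cancel on one line. Device $i$ places $+1$ on the $i$-line through $s_{j-1}$ and $-1$ on the $i$-line through $s_j$. Summing over $j<i$ and adding the final move $e_i$ leaves weight $1$ on the line through $0$, so $n_0=1$.

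Each negative weight is adjacent to the positive weight that it must cancel. Step 1 therefore adds $O(K^2)$ rounds, with an absolute constant. ∎

## Appendix B: Proof of Lemma 1

Compare the block with a noiseless reference run from $x$ that uses the fields $v_i=\nabla f_i-\nabla F(x)$. These satisfy $\sum_iv_i(x)=0$ and $\|v_i(x)\|^2\le2G^2+4H^2\|\nabla F(x)\|^2$. Thus (3) applies to the reference run.

By induction over the queries, corresponding points of the two runs have mean squared distance at most $C\eta^2(\|\nabla F(x)\|^2+\sigma^2)$. The effective rates add up to $\eta$, so
$$x^+=x-\eta\nabla F(x)-\eta\zeta+\eta\rho.$$
Here $\zeta$ is a fixed linear combination of the gradient noises, with $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le C\sigma^2$. Assumption 2 and (3) give
$$\mathbb E\|\rho\|^2\le C(\eta L)^2\big(H^2\|\nabla F(x)\|^2+\sigma^2\big)+C(\eta L)^{2p}G^2.$$
By smoothness and Young's inequality,
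$$\mathbb EF(x^+)\le F(x)-\frac\eta2\|\nabla F(x)\|^2+\frac\eta2\mathbb E\|\rho\|^2+\frac{3L\eta^2}2\Big(\|\nabla F(x)\|^2+\mathbb E\|\zeta\|^2+\mathbb E\|\rho\|^2\Big).$$
For $\eta LH\le c$, this yields (4). ∎

## Appendix C: Proof of Lemma 2

Given at most $\tau$ points $y_l$ and real weights $\nu=(\nu_l)$, define
$$\|\nu\|_*=\sup\Big\{\Big|\sum_l\nu_l\psi(y_l)\Big|:\ \|\psi\|_{C^\tau}\le1\Big\}.$$
Suppose that $\psi$, possibly vector-valued, has $C^\tau$ norm at most $b$ on the unit balls around the points with $\nu_l\ne0$. Then
$$\Big\|\sum_l\nu_l\psi(y_l)\Big\|\le Cb\,\|\nu\|_*.\tag{12}$$
To see this, pair $\psi$ with a unit vector and multiply it by $1-\prod_{l:\nu_l\ne0}\big(1-\beta(4(y-y_l))\big)$.

**Lemma 3.** *For any set of at most $\tau$ points, $\|\nu\|_*\le C\|\sum_l\nu_l\phi(y_l)\|$.*

*Proof:* Both sides depend only on the configuration in its affine hull, so we may work in dimension at most $\tau$. Fix a sequence $1=\rho_0<\rho_1<\cdots$ with $\rho_{s+1}>2\rho_s$, increasing fast enough in terms of $\tau$.

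For some $s\le\tau^2$, no pairwise distance lies in $(\rho_s,\rho_{s+1}]$. The points then split into clusters of diameter at most $\rho_s$, separated by more than $\rho_{s+1}$. Write $\nu_S$ for the restriction of $\nu$ to a cluster $S$.

Translate one point of $S$ to the origin, which changes neither side, and let $\|\psi\|_{C^\tau}\le1$. The Kergin interpolant [24] of a function $U$ at $z_0,\dots,z_k$ is the polynomial
$$\sum_{j=0}^k\frac1{j!}\,\mathbb E\,D^jU(\bar z_j)[y-z_0,\dots,y-z_{j-1}],$$
where $\bar z_j$ is a convex combination of $z_0,\dots,z_j$ with uniformly random weights. It agrees with $U$ at the nodes.

Interpolate $U(y)=\psi(y)e^{\|y\|^2/2}$ on $S$ and multiply the result by $e^{-\|y\|^2/2}$. This gives a function $\langle a,\phi(y)\rangle$ that equals $\psi$ on $S$, with $\|a\|$ bounded in terms of $\tau$ and $\rho_s$. It is a polynomial of degree less than $\tau$ times a Gaussian. Its $C^\tau$ norm near the other clusters is therefore as small as we wish if $\rho_{s+1}$ is large enough. By (12),
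$$\|\nu_S\|_*\le C\Big\|\sum_l\nu_l\phi(y_l)\Big\|+\frac1{2\tau}\sum_{S'}\|\nu_{S'}\|_*.$$
Sum over the at most $\tau$ clusters and use $\|\nu\|_*\le\sum_S\|\nu_S\|_*$. ∎

We now prove Lemma 2. The constants below do not depend on $\delta$. By (9), on the ball of radius $2\delta N$,
$$\|v_i^k-q_i\otimes\phi(X^{k-1})\|_{C^\tau}\le C\delta,\qquad\|v_i^Z\|_{C^\tau}\le C\delta,\qquad\|v_i\|_{C^\tau}\le C,\tag{13}$$
with the convention $\phi(X^0)=1$.

*Step 1: An identity for $P$.* Let $[u,u']=\langle u^p,u'^p\rangle-u^Zu'^Z$ be the bilinear form of the quadratic part of $P$. Write $h_i=\theta_{r,i}/\omega$ and $u=x^+-x$. Since $\langle\nabla P(y),v_i(y)\rangle=0$, we have $\langle\nabla P(x),v_i(y)\rangle=-2[y-x,v_i(y)]$. Therefore
$$P(x^+)-P(x)=[u,u]+2\sum_{i\in\mathcal M_r}h_i\sum_jb_j\,[y_j-x,v_i(y_j)],\tag{14}$$
where $b_j$ and $y_j$ belong to device $i$.

The same expansion applies to a local point in place of $x^+$. All displacements are $O(h)$, so $|P(y_j)-P(x)|\le Ch^2$.

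*Step 2: The first term.* Since at most $K-1$ devices are selected, any vectors $U_i$ satisfy
$$\Big\|\sum_{i\in\mathcal M_r}q_i\otimes U_i\Big\|^2=\sum_i\|U_i\|^2-\frac1K\Big\|\sum_iU_i\Big\|^2\ge\frac1K\sum_i\|U_i\|^2.$$
Take $U_i=h_i\sum_jb_j\phi(y_j^{p-1})$. Lemma 3, the test function $\psi=1$ and $\sum_jb_j=1$ give $\|U_i\|\ge c|h_i|$. By (13), $[u,u]\ge ch^2$ for small $\delta$.

*Step 3: The second term.* If $\tau=1$, this term is zero. Otherwise, fix a device, write $v=v_i$ and $z_l=y_l^{p-1}$, and use (13) to obtain
$$|[y_j-x,v(y_j)]|\le|W_j|+C\delta h,\qquad W_j=h_i\sum_{l<j}a_{jl}\,e^{-\|z_l-z_j\|^2/2}.$$
It suffices to prove $|W_j|\le C$. Then (14) is at least $ch^2-Ch-C\delta h^2$, and the lemma follows for small $\delta$.

For a FLARE policy, $p=2$ and all $a_{jl}$ equal one number $a$. Since $v^1=q_i+O(\delta)$ and $\|q_i\|^2\ge1/2$, we have $\|z_l-z_j\|\ge|h_ia|/2$ for $l<j$. Hence $|W_j|\le\tau|h_ia|e^{-(h_ia)^2/8}\le C$.

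*Step 4: General solvers.* Now $p=\tau$. Take $\|\cdot\|_*$ with respect to the local points $y_l$. We claim that, for $k\le\tau-1$,
$$\|\nu\|_*\le C\Big\|\sum_l\nu_lv^k(y_l)\Big\|\quad\text{if $\nu$ is supported on }\{1,\dots,k\}.\tag{15}$$
For $k=1$, this follows from $\|v^1\|\ge1/2$.

Suppose that it holds for $k-1$. Any vector $u'$ in the span of $y_1-x,\dots,y_k-x$ is a combination of $v(y_1),\dots,v(y_{k-1})$. By (12) and the induction hypothesis, $\|u'\|\le C\|u'^{\,k-1}\|$. So there is a linear map $A$ with $\|A\|\le C$ and
$$y_l=x+A(y_l^{k-1}-x^{k-1}),\qquad l\le k.$$
Composing with this affine map turns each test function of $y$ into a test function of $y^{k-1}$ with norm at most $C$. Lemma 3, followed by (12) and (13), gives
$$\|\nu\|_*\le C\Big\|\sum_l\nu_l\phi(y_l^{k-1})\Big\|\le C\Big\|\sum_l\nu_lv^k(y_l)\Big\|+C\delta\|\nu\|_*.$$
For small $\delta$, this proves (15).

Let $\nu^{(j)}=(h_ia_{jl})_{l<j}$. These vectors are supported on $\{1,\dots,\tau-1\}$, so (15) yields
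$$\|\nu^{(j)}-\nu^{(j')}\|_*\le C\|z_j-z_{j'}\|.\tag{16}$$

Fix $j$ and set $j_0=j$. While $j_s>1$, let $j_{s+1}$ be an index $l<j_s$ that minimizes $\|z_l-z_j\|$. The distances $d_s=\|z_{j_s}-z_j\|$ are nondecreasing. Since $\nu^{(1)}=0$,
$$\nu^{(j)}=\sum_s\big(\nu^{(j_s)}-\nu^{(j_{s+1})}\big).$$
By (16), the $s$-th difference has norm at most $Cd_{s+1}$. It is supported on indices $l<j_s$, all of which satisfy $\|z_l-z_j\|\ge d_{s+1}$. On the unit balls around these points, the function $y\mapsto e^{-\|y^{p-1}-z_j\|^2/2}$ has $C^\tau$ norm at most $Ce^{-d_{s+1}}$. By (12),
$$|W_j|\le C\sum_sd_{s+1}e^{-d_{s+1}}\le C.\qquad∎$$

## Appendix D: Proof of Theorem 3

Replacing $f_i(w)$ by $s^{-1}f_i(sw)$ preserves gradient norms and $L\Delta$, and rescales the learning rates with $1/L$. We may therefore take $L$ to be a sufficiently large constant. In particular, $\theta_r:=\max_i|\theta_{r,i}|\le\Gamma$.

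*Step 1: The global loss.* Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. For $\xi\in\mathbb R^T$, with $\xi_0=1$, put
$$\bar f(\xi)=\sum_{j=1}^T\big[\Psi(-\xi_{j-1})\Phi(-\xi_j)-\Psi(\xi_{j-1})\Phi(\xi_j)\big].$$
By [21] and [22, Lemma 2], $\bar f(0)-\inf\bar f\le12T$, the gradient is $152$-Lipschitz, each partial derivative is bounded by $23$, and $\|\nabla\bar f(\xi)\|>1$ if $\xi_T=0$.

Define
$$\Theta(\xi)=\sqrt e\sum_{j=1}^T\Psi(|\xi_{j-1}|)\,\xi_j\,\beta\big(8(\xi_j,\dots,\xi_T)\big).$$
The $j$-th term is supported where $|\xi_{j-1}|\ge1/2$ and $\|(\xi_j,\dots,\xi_T)\|\le1/4$. These sets are disjoint, so $\|\Theta\|_{C^2}\le C$. For a further vector $u$ and a large constant $A_0$, set
$$F_0(\xi,u)=\bar f(\xi)+(1-\beta(u))\,\Theta(\xi)+A_0\sqrt{1+\|u\|^2}.$$
This function has three properties.

1. Its gradient is $C$-Lipschitz, $F_0(0)-\inf F_0\le CT$, $|\partial_{\xi_j}F_0|\le C$ and $\|\nabla_uF_0\|\le C$.
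2. If $\xi_T=0$, then $\|\nabla F_0\|>1$. For $\|u\|\le1$ this holds because $\nabla_\xi F_0=\nabla\bar f$. For $\|u\|>1$, the radial derivative in $u$ is at least $A_0/\sqrt2-C>1$.
3. If $\xi_l=0$ for all $l\ge j$, then $\partial_{\xi_j}F_0=-\sqrt e\,\beta(u)\Psi(|\xi_{j-1}|)$.

*Step 2: The local losses.* Let $B$ be a large constant, fixed in Step 4. Set
$$J=\Big\lceil\log_2\frac{2B\Gamma G}\epsilon\Big\rceil,\qquad\gamma=\frac{cG}{\sqrt{J+1}},\qquad N=\Big(\frac\gamma\epsilon\Big)^{1/p},\qquad T=\Big\lfloor\frac{c\Delta}{\epsilon^2}\Big\rfloor.$$
Take one meter $\mathcal G_{i,\lambda}$ for each $\lambda\in\{1,2,4,\dots,2^J\}$, on disjoint coordinates. Write $w=\epsilon(\xi,u)$, where $\epsilon u$ collects the model coordinates of all the meters. Define
$$f_i(w)=\epsilon^2F_0(\xi,u)+\sum_\lambda\mathcal G_{i,\lambda}.$$
By (8), $F=\epsilon^2F_0$, each $\nabla f_i$ is $C$-Lipschitz, and $\|\nabla f_i\|^2\le G^2+2\|\nabla F\|^2$. The conditions of Section II-C hold.

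*Step 3: Active rounds.* Order the queries by round and then by local step. Let $r_j$ be the first round in which a computed gradient has a nonzero $\xi_j$-component. Call these rounds *active*.

By property 3, the coordinates appear in order, and at most $\tau$ of them appear in one round. The query at which $\xi_j$ first appears has $\|u\|\le2$ and $|\xi_{j-1}|\ge1/2$.

By property 1, each $\xi_j$ changes by at most $C\theta_t$ within round $t$, including at the local points. Between rounds $r_j$ and $r_{j+1}$, it must travel from $0$ to magnitude $1/2$. Hence any two active rounds $r<r'$ satisfy
$$S:=\sum_{t=r}^{r'}\theta_t\ge c_0\tag{17}$$
for a constant $c_0>0$ that does not depend on $B$.

By property 2, it suffices to show that $r_T$ exceeds the right side of (6). If $N$ is below any fixed constant, omit the meters. Then $(G/\epsilon)^{1/p}\le C\ell^{1/2}$, and $r_T\ge T/\tau$ is enough. From now on, $N$ is large. Let $m=\lfloor c_1N\rfloor$, with $c_1$ fixed below.

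*Step 4: Nearby active rounds.* We claim that active rounds $r<r'<r+m$ satisfy
$$\sum_{t=r}^{r'}\theta_t^2\le C(\theta_r^2+\theta_{r'}^2).\tag{18}$$

Take $B\ge\max\{1,1/c_0\}$. Since $S\le m\Gamma\le\Gamma G/\epsilon$, some meter has $BS\le\lambda\le2BS$. We work in its variables $(X,Z)$. With $h_t=\theta_t/\omega$,
$$\frac N{2B}\le\sum_{t=r}^{r'}h_t\le\frac NB.\tag{19}$$
One unit of any of these variables corresponds to a distance of at least $\omega\gamma_p=\lambda\epsilon$ in the model. So rounds $r$ and $r'$ each contain a query with $\|(X,Z)\|\le2$. At that query, $|P|\le CN$.

Compare each round $t$ with the round that has the same starting point and coefficients, but uses only the losses $\mathcal G_{i,\lambda}$. In this meter's model coordinates, the two gradient fields differ by at most $C\epsilon$. Also, $\nabla\mathcal G_{i,\lambda}$ is $(C/\lambda)$-Lipschitz and $\theta_t\le\lambda$. By induction over the local steps, corresponding points differ by at most $C\epsilon\theta_t$ in the model coordinates. They thus differ by at most $Ch_t/N$ in $(X,Z)$.

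All points of both versions of rounds $r,\dots,r'$ lie within $2+CN/B$ of the origin, by (19). Choose $B$ so that they lie in $\mathcal B$. There $\|\nabla P\|\le CN$, so passing from one version to the other changes $P$ by at most $Ch_t$. Lemma 2 now gives
$$P(w_{t+1})-P(w_t)\ge ch_t^2-Ch_t\qquad(r\le t<r'),$$
$$|P(w_t)|\le C(N+h_t+h_t^2)\qquad(t=r,\,r').$$
Summing and using (19),
$$\sum_{t=r}^{r'}h_t^2\le C(h_r^2+h_{r'}^2)+CN.$$
By the Cauchy–Schwarz inequality and (19), the left side is at least $N^2/(4B^2m)\ge N/(4B^2c_1)$. For small $c_1$, the term $CN$ can be absorbed. This proves (18).

*Step 5: Counting.* Suppose that $m$ consecutive rounds contain the active rounds $s_1<\dots<s_n$, with $n\ge4$. For $k\le n/2$, define
$$E_k=\sum_{t=s_k}^{s_{n+1-k}}\theta_t^2.$$
For $k+1\le n/2$, (18) gives $E_k\le C(E_k-E_{k+1})$. Thus $E_k$ decreases geometrically.

On the other hand, $E_1\le m\Gamma^2$, while (17) gives $E_{\lfloor n/2\rfloor}\ge c_0^2/m$. Hence $n\le C\ln(2m\Gamma)\le C\ell$.

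At most $C\ell$ coordinates therefore appear in any $m$ consecutive rounds, so
$$r_T\ge m\Big(\frac T{C\ell}-1\Big).$$
Finally, $m\ge c(G/\epsilon)^{1/p}\ell^{-1/2}$, and the hypothesis $L\Delta\ge C\ell\epsilon^2$ makes the bracket at least $cT/\ell$. This proves (6). ∎
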